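# Distributionally Robust Parametric Maximum Likelihood Estimation with Uncertain Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Zhang, Blanchet and Georghiou reduced maximum likelihood estimation over a parametric Kullback-Leibler ambiguity set to a finite convex program. Their model keeps the covariates fixed, and they asked how covariate errors could be covered. We extend their theorem to covariates that range over uncertainty sets. For single-index models with convex log-loss, an exact convex reformulation exists for all compact sets. Our main result concerns vector-valued natural parameters and finitely many responses, as in multinomial logistic regression. For ellipsoids, and for affine images of $\ell_q$ balls with $1<q<\infty$, we compute in polynomial time a finite convex program and an estimator that are both accurate to within any fixed factor $1+\delta$. In contrast, under the Exponential Time Hypothesis, the worst-case loss of a *given* estimator cannot be approximated in polynomial time within any constant factor. We also rule out a fully polynomial scheme under the same hypothesis, and show that for $q=\infty$ every constant-factor approximation of the optimal value is NP-hard.

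## 1 Introduction

Consider a covariate $X\in\mathbb R^n$ and a response $Y\in\mathcal Y$ linked by the model $Y|X=x\sim f(\cdot|\lambda(w_0,x))$. Here
$$f(y|\theta)=h(y)\exp\big(\langle\theta,T(y)\rangle-\Psi(\theta)\big),\qquad \theta\in\Theta\subseteq\mathbb R^p,$$
is a regular exponential family, $\lambda$ is a known continuous map, and $w_0\in\mathcal W$ is unknown. Maximum likelihood estimation (MLE) minimizes the sample average of the log-loss
$$\ell_\lambda(x,y,w)=\Psi(\lambda(w,x))-\langle T(y),\lambda(w,x)\rangle .$$

Nguyen, Zhang, Blanchet and Georghiou [17] robustified this problem. Their adversary reweights the observed covariates and moves each conditional law within a Kullback-Leibler (KL) ball. Their main result [17, Theorem 3.3] is a finite reformulation, which is convex when $\lambda(w,x)=w^\top x$. The covariates themselves cannot move. In [17, Remark 5.1] the authors ask for a model that covers covariate errors. They note that finite perturbation sets are easy, and they name two obstacles to going further: one must maximize the convex function $\Psi$, and the loss multiplies $X$ by $Y$.

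For binary logistic regression, exact reformulations with perturbed covariates are known [4, 20, 21]. General ambiguity sets that combine divergences with perturbations have also been developed [3, 5]. Their dual problems retain a maximization of the loss over the perturbation, for which [3] assumes an oracle. With many classes, this is the maximization of a log-sum-exp function. For such problems the literature offers tractable upper bounds [8, 19], piecewise-linear approximations [12], and hardness under polyhedral uncertainty [7]. The related problem of finding the mode of a Gaussian kernel density estimate has a quasi-polynomial approximation scheme [16]. None of these works gives a polynomial-time approximation scheme for the robust multiclass estimation problem, even when all KL radii vanish.

**Contributions.** We let each observed covariate range over a compact set and keep both KL constraints of [17]. Singleton sets give back their problem.

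- For single-index models we obtain an exact finite convex reformulation (Theorem 3.2). It allows every link for which the log-loss is convex.
- For every exponential family on $K$ points, with ellipsoidal or $\ell_q$ uncertainty, we give a polynomial-time approximation scheme (Theorem 3.6). For ellipsoids its running time is $K^{O(1/\delta^2)}$ times a polynomial in the input length. The error is purely multiplicative, no radius is enlarged, and no bound on the weights is assumed.
- We prove three lower bounds (Theorem 4.1). Under standard hypotheses, evaluating the objective is harder than minimizing it, the exponent of $K$ cannot be made subpolynomial in $1/\delta$, and the restriction $q<\infty$ is necessary.

The main idea is to dilate the weight. The worst-case loss of $(1+\eta)w$ over the whole uncertainty set is controlled by the worst-case loss of $w$ over a short list of points. The reason is that dilation discounts an entropy term, and this same entropy bounds part of the error made by the list.

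Several of our tools are borrowed. The lists come from Maurey's sampling argument [18], in a relative-error form related to those used for clustering [1, 15]. Polynomial lists of candidate centers also appear in [22]. Running the ellipsoid method with an oracle that either cuts or rounds goes back to [6].

**Technical notations.** We write $\mathsf B_q$ for a unit $\ell_q$ ball of any dimension, $r=q/(q-1)$, and $\bar q=\max\{q,2\}$. The support function of a set $U$ is $\sigma_U$. We set $\Psi=+\infty$ outside $\Theta$. Proofs are in the appendices.

## 2 Distributionally Robust Estimation with Uncertain Covariates

As in [17], the data are grouped into $C$ cells. Cell $c$ has a covariate $\widehat x_c$, a probability $\widehat p_c>0$ and a nominal parameter $\widehat\theta_c\in\Theta$. Fix radii $\rho_c\ge0$ and $\varepsilon\ge\sum_c\widehat p_c\rho_c$. The admissible weights and conditional laws are
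$$\Omega=\Big\{\omega\in\mathbb R_+^C:\ \sum_c\omega_c=1,\ \sum_c\omega_c\Big(\log\frac{\omega_c}{\widehat p_c}+\rho_c\Big)\le\varepsilon\Big\},$$
$$\mathcal S_c=\big\{f(\cdot|\theta):\ \theta\in\Theta,\ \mathrm{KL}\big(f(\cdot|\theta)\,\|\,f(\cdot|\widehat\theta_c)\big)\le\rho_c\big\}.$$
Given compact sets $U_c\ni\widehat x_c$, our ambiguity set is
$$\mathbb B_U=\Big\{\sum_c\omega_c\,\delta_{x_c}\otimes\mu_c:\ \omega\in\Omega,\ x_c\in U_c,\ \mu_c\in\mathcal S_c\Big\},$$
and the estimation problem is
$$\mathcal R^\star=\inf_{w\in\mathcal W}\mathcal R(w),\qquad \mathcal R(w)=\sup_{\mathbb Q\in\mathbb B_U}\mathbb E_{\mathbb Q}[\ell_\lambda(X,Y,w)].\tag{1}$$

For a family $\mathcal N$ of nonempty subsets $\mathcal N_c\subseteq U_c$, define
$$R_c(w;\mathcal N_c)=\sup_{x\in\mathcal N_c}\ \sup_{\mu\in\mathcal S_c}\mathbb E_\mu[\ell_\lambda(x,Y,w)],\qquad \mathcal R(w;\mathcal N)=\max_{\omega\in\Omega}\sum_c\omega_cR_c(w;\mathcal N_c).$$
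The pairs $(x_c,\mu_c)$ are chosen separately in each cell. Hence $\mathcal R(w)=\mathcal R(w;U)\ge\mathcal R(w;\mathcal N)$.

We use two known duality formulas. Put
$$\Phi(\alpha,\beta,t)=\alpha+\beta\varepsilon+\beta\sum_c\widehat p_c\exp\big((t_c-\alpha)/\beta-\rho_c-1\big),$$
$$G_c(\theta,\gamma)=\gamma\big(\rho_c-\Psi(\widehat\theta_c)\big)+\gamma\Psi(\widehat\theta_c-\theta/\gamma)+\Psi(\theta).$$

**Lemma 2.1** ([17, Lemma B.1 and Proposition 3.2]). For all $t\in\mathbb R^C$ and $\theta\in\Theta$,
$$\max_{\omega\in\Omega}\langle\omega,t\rangle=\inf_{\alpha\in\mathbb R,\,\beta>0}\Phi(\alpha,\beta,t),\qquad \sup_{\mu\in\mathcal S_c}\mathbb E_\mu\big[\Psi(\theta)-\langle T(Y),\theta\rangle\big]=\inf_{\gamma>0}G_c(\theta,\gamma).$$

## 3 Tractable Reformulation

Suppose that the sets $\mathcal N_c$ are finite. Since $\Phi$ is continuous and increasing in $t$, Lemma 2.1 shows that $\inf_w\mathcal R(w;\mathcal N)$ equals
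$$V(\mathcal N)=\left\{\begin{array}{cl}\inf&\Phi(\alpha,\beta,t)\\ \text{s.t.}&w\in\mathcal W,\ \alpha\in\mathbb R,\ \beta>0,\ t\in\mathbb R^C,\ \gamma_{c,x}>0,\\ &G_c(\lambda(w,x),\gamma_{c,x})\le t_c\qquad\forall c,\ \forall x\in\mathcal N_c.\end{array}\right.\tag{2}$$
For $\mathcal N_c=\{\widehat x_c\}$ this is the program of [17, Theorem 3.3]. Writing $G_c$ in the exponential-moment form of [13] shows that its convexity does not require a linear $\lambda$.

**Proposition 3.1 (Convexity).** If $\mathcal W$ is convex and $\ell_\lambda(x,y,\cdot)$ is convex for all $x,y$, then $G_c(\lambda(w,x),\gamma)$ is jointly convex in $(w,\gamma)$. In particular, (2) is convex.

We first treat models in which the covariate acts through one linear form. Only the two extreme values of this form matter, as is familiar from robust binary classification [4].

**Theorem 3.2 (Exact reformulation for single-index models).** Let $\mathcal W$ be convex, and let $w=(u,v)$ and $\lambda(w,x)=\Lambda(u^\top x,v)$. Here $\Lambda:I\times\mathcal V\to\Theta$, with $I$ an interval and $\mathcal V$ convex, and $(u^\top x,v)\in I\times\mathcal V$ for all $w\in\mathcal W$ and $x\in\bigcup_cU_c$. Suppose that $\Psi(\Lambda(z,v))-\langle T(y),\Lambda(z,v)\rangle$ is convex in $(z,v)$ for every $y$. Then (1) is equivalent to the convex program
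$$\begin{array}{cl}\inf&\Phi(\alpha,\beta,t)\\ \text{s.t.}&(u,v)\in\mathcal W,\ \alpha\in\mathbb R,\ \beta>0,\ t\in\mathbb R^C,\ \gamma_c^\pm>0,\ z_c^\pm\in I,\\ &z_c^+\ge\sigma_{U_c}(u),\quad z_c^-\le-\sigma_{U_c}(-u),\quad G_c\big(\Lambda(z_c^\pm,v),\gamma_c^\pm\big)\le t_c\qquad\forall c.\end{array}\tag{3}$$
More precisely, for fixed $w$ the infimum over the other variables is $\mathcal R(w)$.

**Example 3.3 (Poisson and other single-index models).** For Poisson regression with $U_c=\{x:\|x-\widehat x_c\|\le\varrho_c\}$, the last line of (3) reads
$$\pm(z_c^\pm-w^\top\widehat x_c)\ge\varrho_c\|w\|_*,\qquad \gamma_c^\pm\big(\rho_c-e^{\widehat\theta_c}\big)+\gamma_c^\pm e^{\widehat\theta_c-z_c^\pm/\gamma_c^\pm}+e^{z_c^\pm}\le t_c .$$
The theorem also covers logistic and probit regression, and gamma regression with known shape and logarithmic link. It covers Gaussian regression with unknown variance through the loss $(vy-z)^2/2-\log v$.

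For a vector-valued linear predictor, the set $w^\top U_c$ is no longer an interval and a different argument is needed.

**Assumption 3.4.** The following hold.

1. $\mathcal Y$ has $K\ge2$ points and carries the counting measure, and $h\ge1$.
2. $\lambda(w,x)=w^\top x$, and $\mathcal W$ is $\mathbb R^{n\times p}$ or a linear subspace given by a basis.
3. $U_c=\widehat x_c+A_c\mathsf B_q$ for arbitrary matrices $A_c$ and a fixed rational $q\in(1,\infty)$.
4. All data are rational.

The condition $h\ge1$ is a normalization that makes $\ell_\lambda$ nonnegative. Rescaling $h$ shifts the loss by a constant and does not change its minimizers. We put $\pi_{\min}=\min_{c,y}f(y|\widehat\theta_c)$, and let $L$ be the bit length of the data plus $\log(1/\pi_{\min})$.

We now define the lists. Fix $\eta\in(0,1/10]$ and let $s=\lceil\kappa_q\eta^{-\bar q}\rceil$, where $\kappa_q$ is the constant of Lemma A.1. Write $[v]=v/\|v\|_r$ and $[0]=0$. For $v\neq0$, let $J(v)=\nabla\|v\|_r$. This is the unit $\ell_q$ vector with $\langle v,J(v)\rangle=\|v\|_r$. Given $w$ and $c$, set
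$$v_k=A_c^\top wT(k)\quad(k\in\mathcal Y),\qquad Z=\Psi(0)+2\max_{k\in\mathcal Y,\,x\in U_c}|\langle T(k),w^\top x\rangle| .$$

*Centers.* For all labels $l,l_1,\dots,l_s$ and every power of two $a\in[\pi_{\min},4Z]$, form
$$v_l+\frac as\sum_{i=1}^s[v_{l_i}-v_l]$$
and round it to a rational vector $o$ within $\ell_r$ distance $a\eta/4$.

*Candidates.* For every center $o$ and all labels $k_1,\dots,k_s$, form $\widehat u=s^{-1}\sum_i[v_{k_i}-o]$. The list $\mathcal N_c(w)$ consists of $\widehat x_c$ and the points $\widehat x_c+A_cJ(\widehat u)$ for which $\|\widehat u\|_r\ge\eta/4$.

Each value of $a$ contributes at most $K^{2s+1}$ points.

**Proposition 3.5 (Dilation inequality).** Under Assumption 3.4, every $w$ satisfies
$$\mathcal R\big((1+\eta)w\big)\le\frac{1+\eta}{1-8\eta}\,\mathcal R\big(w;\mathcal N(w)\big).$$

The list need not contain a near-worst covariate for $w$ itself. However, either the list shows that $w$ has large loss, or it certifies that $(1+\eta)w$ has small loss. This suffices for optimization and gives our main result.

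**Theorem 3.6 (Distributionally robust MLE with uncertain covariates).** Let Assumption 3.4 hold and let $\delta\in(0,1]$. A deterministic algorithm with running time
$$K^{O(\delta^{-\bar q})}\operatorname{poly}(L)$$
computes finite sets $\mathcal N_c\subseteq U_c$, a weight $\widetilde w\in\mathcal W$ and a number $\overline V$ such that
$$V(\mathcal N)\ \le\ \mathcal R^\star\ \le\ \mathcal R(\widetilde w)\ \le\ \overline V\ \le\ (1+\delta)\,V(\mathcal N).$$
Each $\mathcal N_c$ has $\operatorname{poly}(L,\log(1/\delta))$ points, so (2) is a convex program of polynomial size. The implied constants depend only on $q$.

**Example 3.7 (Multinomial logistic regression).** Let $\mathcal Y=\{0,\dots,p\}$, $h\equiv1$, $T(0)=0$ and $T(k)=e_k$. Then $\Psi(\theta)=\log(1+\sum_ke^{\theta_k})$, and $\ell_\lambda$ is the cross-entropy loss. For fixed $\delta$, Theorem 3.6 finds a $(1+\delta)$-optimal robust classifier in time polynomial in the input length, with the numbers of classes, features and cells all part of the input. Each cell may have its own ellipsoid and its own KL radius.

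## 4 Theoretical Analysis

This section shows that the main restrictions in Theorem 3.6 are necessary. The Exponential Time Hypothesis (ETH) asserts that 3-SAT on $m$ variables requires deterministic time $2^{\Omega(m)}$.

**Theorem 4.1 (Limits of tractability).** Consider Example 3.7 with $\mathcal W=\mathbb R^{n\times p}$ and $U_c=\widehat x_c+A_c\mathsf B_q$. The following hold even when all KL radii are zero.

1. Let $q=2$. Under ETH, no polynomial-time algorithm approximates $\mathcal R(w)$, for a given $w$, within any constant factor.
2. Let $q=2$, $0\le\nu<1/3$ and $\nu'>0$. Under ETH, no algorithm approximates $\mathcal R^\star$ within a factor $1+\delta$, for every given $\delta$, in time $2^{O(\delta^{-\nu'})}K^{O(\delta^{-\nu})}\operatorname{poly}(L)$.
3. Let $q=\infty$. Approximating $\mathcal R^\star$ within any constant factor is NP-hard.

By part 1, the scheme cannot be obtained by approximating the inner maximization. It also cannot extend to all convex $\mathcal W$, since $\mathcal W$ could be a singleton. By part 2, the multiclass problem has no exact reformulation that can be built and solved in polynomial time, so Theorem 3.2 has no tractable analogue there.

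For $q=1$, program (2) is exact when $\mathcal N_c$ is the vertex set of $U_c$, because the loss is convex in $x$. Together with part 3, this gives a dichotomy for fixed rational or infinite $q\ge1$: unless $\mathrm P=\mathrm{NP}$, the value $\mathcal R^\star$ has a polynomial-time approximation scheme exactly when $q<\infty$.

**Remark 4.2 (What remains open).** For ellipsoids, our bounds place the best exponent of $K$ between roughly $\delta^{-1/3}$ and $\delta^{-2}$, and we do not determine it. We do not treat models with both several indices and infinitely many responses. Theorem 3.6 is a complexity result, and we make no claim about its practical speed.

## Appendix A. Proofs of Section 3

**Proof of Proposition 3.1.** The definition of $\Psi$ gives
$$G_c(\lambda(w,x),\gamma)=\gamma\rho_c+\gamma\log\mathbb E_{f(\cdot|\widehat\theta_c)}\exp\big(\ell_\lambda(x,Y,w)/\gamma\big),$$
where both sides may be $+\infty$. Let $(w,\gamma)=\sum_{i=1}^2\tau_i(w_i,\gamma_i)$ be a convex combination. Then
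$$\frac{\ell_\lambda(x,Y,w)}\gamma\le\sum_{i=1}^2\frac{\tau_i\gamma_i}\gamma\cdot\frac{\ell_\lambda(x,Y,w_i)}{\gamma_i}.$$
Hölder's inequality with weights $\tau_i\gamma_i/\gamma$ proves joint convexity. The objective $\Phi$ is convex, being a sum of linear terms and perspectives of exponentials. ∎

**Proof of Theorem 3.2.** The same argument shows that $G_c(\Lambda(z,v),\gamma)$ is convex in $(z,v,\gamma)$. Support functions are convex, so (3) is convex.

Fix $w=(u,v)$ and put $g_c(z)=\inf_{\gamma>0}G_c(\Lambda(z,v),\gamma)$. By Lemma 2.1, $g_c$ is convex and $R_c(w;U_c)=\sup_{x\in U_c}g_c(u^\top x)$. The numbers $u^\top x$, for $x\in U_c$, lie in $[-\sigma_{U_c}(-u),\sigma_{U_c}(u)]$ and include both endpoints. Hence all feasible $z_c^\pm$ satisfy
$$\max\{g_c(z_c^-),g_c(z_c^+)\}\ge R_c(w;U_c),$$
with equality when $z_c^\pm$ are these endpoints. The infimum of the feasible $t_c$ is therefore $R_c(w;U_c)$. The first formula of Lemma 2.1 completes the proof. ∎

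In the rest of this appendix, $\|\cdot\|$ denotes $\|\cdot\|_r$. Proposition 3.5 needs a sampling lemma. Part (a) is Maurey's estimate. In part (b), the error is relative to the deficit $1-\|\bar u\|$.

**Lemma A.1 (Sampling).** For $q\in(1,\infty)$ there is a constant $\kappa_q$ with the following property. Let $\eta\in(0,1]$ and let $s\ge\kappa_q\eta^{-\bar q}$ be an integer. Let $u$ be a finitely valued random vector with $\|u\|\le1$ and mean $\bar u$. Then some average $\widehat u$ of $s$ values of $u$, with repetition allowed, satisfies both of the following.

(a) $\|\widehat u-\bar u\|\le\eta/4$.

(b) If $\|\bar u\|\ge\eta/2$, then $\|\bar u\|-\langle\bar u,J(\widehat u)\rangle\le\eta(1-\|\bar u\|)$.

**Proof.** Constants in $\lesssim$ and $\asymp$ depend only on $q$. Let $\widehat\zeta$ be the mean of $s$ independent copies of a real random variable $\zeta$. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum\zeta_i|^r\lesssim\mathbb E(\sum\zeta_i^2)^{r/2}$ for independent centered $\zeta_i$. Since $r-\max\{1,r/2\}=r/\bar q$, we obtain
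$$\mathbb E|\widehat\zeta-\mathbb E\zeta|^r\lesssim s^{-r/\bar q}\,\mathbb E|\zeta|^r,\qquad \mathbb E|\widehat\zeta-\mathbb E\zeta|^2\le s^{-1}\mathbb E\zeta^2.\tag{4}$$
Let $\widehat u$ be the mean of $s$ independent copies of $u$. Summing (4) over coordinates gives
$$\mathbb E\|\widehat u-\bar u\|\lesssim s^{-1/\bar q}.\tag{5}$$

Let $\psi=\|\cdot\|^r/r$ and $D(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. For $b\ge0$ let $\varphi_b(t)=t^2(b+|t|)^{r-2}$, with $\varphi_0(0)=0$. In one dimension we have the standard equivalence (compare [9])
$$D(x,y)\asymp D(y,x)\asymp\varphi_{|y|}(x-y).\tag{6}$$
Indeed, the three functions are continuous, homogeneous of degree $r$, and positive off the diagonal. By Taylor's formula, their ratios have positive limits at nonzero diagonal points. Compactness of the unit circle gives (6).

We claim that every centered $\zeta$ satisfies
$$\mathbb E\varphi_b(\widehat\zeta)\lesssim s^{-1/\bar q}\,\mathbb E\varphi_b(\zeta).\tag{7}$$
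For $b=0$ this follows from (4). For $r\ge2$ it follows from (4) and $\varphi_b(t)\asymp b^{r-2}t^2+|t|^r$. For $r<2$ and $b>0$ we have $\varphi_b(t)\asymp\min\{b^{r-2}t^2,|t|^r\}$, and hence
$$\varphi_b(t'+t'')\lesssim b^{r-2}t'^2+|t''|^r.$$
Apply the second bound in (4) to $\zeta\mathbf 1_{|\zeta|\le b}$ and the first to $\zeta\mathbf 1_{|\zeta|>b}$. The means of these two variables add up to zero, so (7) follows.

The function $D$ is a sum over coordinates. Thus (6) and (7) give
$$\mathbb ED(\bar u,\widehat u)\lesssim s^{-1/\bar q}\,\mathbb ED(u,\bar u)\le s^{-1/\bar q}\,\frac{1-\|\bar u\|^r}r\le s^{-1/\bar q}(1-\|\bar u\|).$$
Take $\kappa_q$ large. By this bound, (5) and Markov's inequality, some realization satisfies (a) and
$$D(\bar u,\widehat u)\le4^{1-r}\eta(1-\|\bar u\|).\tag{8}$$

If $\eta/2\le\|\bar u\|\le1/2$, then $\widehat u\neq0$ and
$$\|\bar u\|-\langle\bar u,J(\widehat u)\rangle\le2\|\widehat u-\bar u\|\le\eta/2\le\eta(1-\|\bar u\|).$$
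If $\|\bar u\|>1/2$, then $\|\widehat u\|\ge1/4$, and Young's inequality gives
$$D(\bar u,\widehat u)=\frac{\|\bar u\|^r}r+\frac{\|\widehat u\|^r}q-\|\widehat u\|^{r-1}\langle\bar u,J(\widehat u)\rangle\ge\|\widehat u\|^{r-1}\big(\|\bar u\|-\langle\bar u,J(\widehat u)\rangle\big).$$
Now (8) gives (b). ∎

**Proof of Proposition 3.5.** It suffices to prove the inequality in each cell $c$. Put $b_k=\langle T(k),w^\top\widehat x_c\rangle$, so that
$$\langle T(k),w^\top(\widehat x_c+A_c\xi)\rangle=b_k+\langle v_k,\xi\rangle .$$
For a probability vector $\pi$ on $\mathcal Y$, write
$$b_\pi=\sum_k\pi_kb_k,\qquad v_\pi=\sum_k\pi_kv_k,\qquad H(\pi)=\sum_k\pi_k\log\frac{h(k)}{\pi_k}\in[0,\Psi(0)].$$
The Gibbs variational formula gives
$$\mathbb E_\mu[\ell_\lambda(\widehat x_c+A_c\xi,Y,w)]=\max_\pi\big\{b_\pi-b_\mu+\langle v_\pi-v_\mu,\xi\rangle+H(\pi)\big\}.\tag{9}$$
Apply it to $(1+\eta)w$ and maximize over $\xi\in\mathsf B_q$. We get
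$$\bar R:=\frac{R_c((1+\eta)w;U_c)}{1+\eta}=\max_{\mu\in\operatorname{cl}\mathcal S_c}\max_\pi\Big\{b_\pi-b_\mu+\|v_\pi-v_\mu\|+\frac{H(\pi)}{1+\eta}\Big\}.\tag{10}$$
In particular $\bar R\le Z$. Since $h\ge1$, we always have $\sum_ye^{-\ell_\lambda(x,y,\cdot)}\le1$, so some label has loss at least $\log2$. Therefore $\bar R\ge\pi_{\min}\log2/(1+\eta)\ge\pi_{\min}/2$.

Fix maximizers $\mu,\pi$ in (10), and put $\bar H=H(\pi)/(1+\eta)$. Replacing $\pi$ by a point mass shows that
$$b_k-b_\mu+\|v_k-v_\mu\|\le\bar R\qquad\text{for every }k.$$
Averaging this inequality under $\mu$, and then under $\pi$, gives
$$\sum_k\mu_k\|v_k-v_\mu\|\le\bar R,\qquad \sum_k\pi_k\|v_k-v_\mu\|-\|v_\pi-v_\mu\|\le\bar H.\tag{11}$$

*Choice of the center.* By (11), some label $l$ has $\|v_l-v_\mu\|\le\bar R$. Then $\sum_k\mu_k\|v_k-v_l\|\le2\bar R$. Choose a power of two $a\in[2\bar R,4\bar R]\subseteq[\pi_{\min},4Z]$.

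Let $u=[v_k-v_l]$ with probability $\mu_k\|v_k-v_l\|/a$, and let $u=0=[v_l-v_l]$ with the remaining probability. Its mean is $(v_\mu-v_l)/a$. By Lemma A.1(a), and allowing for rounding, some center $o$ satisfies
$$e:=\|o-v_\mu\|\le a\eta/2\le2\eta\bar R.$$

*Choice of the candidate.* Let $S=\sum_k\pi_k\|v_k-o\|$. We claim that some point $\widehat x_c+A_c\xi$ of the list, with $\xi\in\mathsf B_q$, satisfies
$$\langle v_\pi-o,\xi\rangle\ge\|v_\pi-o\|-\eta\big(S-\|v_\pi-o\|\big).\tag{12}$$
If $S=0$, take $\xi=0$. Otherwise let $u=[v_k-o]$ with probability $\pi_k\|v_k-o\|/S$, so that $\bar u=(v_\pi-o)/S$. If $\|\bar u\|<\eta/2$, then $\|\bar u\|\le\eta(1-\|\bar u\|)$, and $\xi=0$ works again. If $\|\bar u\|\ge\eta/2$, Lemma A.1 gives an average with $\|\widehat u\|\ge\eta/4$ for which $\xi=J(\widehat u)$ satisfies (12).

*Conclusion.* By (11), $S-\|v_\pi-o\|\le\bar H+2e$. Replacing $o$ by $v_\mu$ in the other two terms of (12) costs at most $2e$. Hence
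$$\langle v_\pi-v_\mu,\xi\rangle\ge\|v_\pi-v_\mu\|-\eta\bar H-4e .$$
Insert this in (9) and use $H(\pi)-\eta\bar H=\bar H$. This yields
$$R_c(w;\mathcal N_c(w))\ge b_\pi-b_\mu+\|v_\pi-v_\mu\|+\bar H-4e=\bar R-4e\ge(1-8\eta)\bar R.\qquad∎$$

**Proof of Theorem 3.6.** We may assume that $1/\delta$ is an integer. Put $\eta=\delta/40$, so that $(1+\eta)/(1-8\eta)\le1+\delta/3$. Choose a rational tolerance $\tau\in[\delta\pi_{\min}/16,\delta\pi_{\min}/8]$. Identify $\mathcal W$ with $\mathbb R^d$ through its basis.

*Step 1: a priori bounds.* Let $\mathcal N_c^0$ consist of $\widehat x_c$ and the points $\widehat x_c+A_ce_j$. Consider any family with $\mathcal N_c^0\subseteq\mathcal N_c\subseteq U_c$. The function $\mathcal R(\cdot;\mathcal N)$ is convex and $2^{\operatorname{poly}(L)}$-Lipschitz. As in the previous proof, it is at least $\pi_{\min}/2$.

We have $\widehat p\in\Omega$, the loss is nonnegative, and $\Psi(\theta)\ge\langle T(k),\theta\rangle$ for every $k$. Therefore
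$$\mathcal R(w;\mathcal N)\ge\widehat p_c\,\pi_{\min}\,|\langle T(k)-T(l),w^\top x\rangle|\qquad\forall c,k,l,\ \forall x\in\mathcal N_c^0 .$$
These finitely many rational linear forms determine $\mathcal R(w;\mathcal N)$. They are bounded by $2^{\operatorname{poly}(L)}$ whenever $\mathcal R(w;\mathcal N)\le\mathcal R(0;\mathcal N)=\Psi(0)$. By Cramer's rule, the same values of the forms are attained in a box $[-B,B]^d$, where $1\le B\le2^{\operatorname{poly}(L)}$ does not depend on $\mathcal N$. This box thus contains a minimizer of $\mathcal R(\cdot;\mathcal N)$. Put $\mathcal B=[-2B,2B]^d$.

*Step 2: the oracle.* Given a rational $w\in\mathcal B$, enumerate the lists $\mathcal N_c(w)$. Their points can be approximated by rational points of $U_c$ to any polynomial number of bits. Indeed, $[\cdot]$ is applied only to rational vectors, and $J$ only to vectors whose norm is bounded below. Borderline comparisons may be resolved by including the point, since extra points of $U_c$ do no harm.

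Evaluating $\mathcal R(w;\mathcal N(w))$ now requires only linear maximizations over $\mathcal S_c$ and $\Omega$. The set $\Omega$ is a KL ball around the probability vector proportional to $(\widehat p_ce^{-\rho_c})_c$. A linear function is maximized over a KL ball along the exponential tilts of its center, and for $\mathcal S_c$ these tilts stay in the exponential family. Bisection on the tilt parameter gives a feasible solution, optimal to any polynomial number of bits, in polynomial time.

We thus find $x_c\in U_c$, $\mu_c\in\mathcal S_c$ and $\omega\in\Omega$ such that the convex function
$$w'\mapsto\sum_c\omega_c\,\mathbb E_{\mu_c}[\ell_\lambda(x_c,Y,w')]$$
is at least $\mathcal R(w;\mathcal N(w))-\tau/2$ at $w$. Round its tangent at $w$ and shift it down slightly. This gives a rational affine function $a_w$ with
$$a_w(w)\ge\mathcal R(w;\mathcal N(w))-\tau,\qquad a_w\le\mathcal R(\cdot;\mathcal N)\ \text{ on }\mathcal B\tag{13}$$
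for every family $\mathcal N$ such that $x_c\in\mathcal N_c$ for all $c$.

*Step 3: optimization.* We use the central-cut ellipsoid method with rounding [11, Section 3.2]. It retains every point of its initial ball that satisfies all cuts. It shrinks the volume by a factor $e^{-\Omega(1/d)}$ per step, and its centers have polynomial bit length.

Start from a ball around $0$ containing $\mathcal B$. At a center outside $\mathcal B$, cut with a violated box constraint. At a center $w\in\mathcal B$, call the oracle and keep the half-space $\{a_w\le a_w(w)\}$, or stop if $a_w$ is constant. After the run, let $\mathcal N_c$ consist of $\mathcal N_c^0$ and all points $x_c$ returned by the oracle.

By Step 1, the set
$$\mathcal K=\{w'\in\mathcal B:\mathcal R(w';\mathcal N)\le V(\mathcal N)+\tau\}$$
contains a ball of radius $\tau2^{-\operatorname{poly}(L)}$, whatever $\mathcal N$ turns out to be. Suppose that $a_w(w)>V(\mathcal N)+\tau$ at every call. By (13), no $a_w$ is then constant, and every cut retains $\mathcal K$. This contradicts the volume bound after $\operatorname{poly}(L,\log(1/\delta))$ steps, a number that can be fixed in advance.

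The queried point $w$ with the smallest $a_w(w)$ therefore satisfies $a_w(w)\le V(\mathcal N)+\tau$. Return
$$\widetilde w=(1+\eta)w\in\mathcal W,\qquad \overline V=(1+\delta/3)(a_w(w)+\tau).$$
Proposition 3.5 and (13) give $\mathcal R(\widetilde w)\le\overline V$. Since $2\tau\le\delta V(\mathcal N)/2$,
$$\overline V\le(1+\delta/3)(1+\delta/2)V(\mathcal N)\le(1+\delta)V(\mathcal N).$$
The inequalities $V(\mathcal N)\le\mathcal R^\star\le\mathcal R(\widetilde w)$ hold by definition. Each oracle call takes time $K^{2s+1}\operatorname{poly}(L,1/\delta)$ and adds one point per cell. ∎

## Appendix B. Proofs of Section 4

Throughout we use Example 3.7 with $n=p$, $K=p+1$ and zero KL radii. Given $U=\widehat x+A\mathsf B_q\subset\mathbb R^p$, define
$$F(\vartheta)=\max_{x\in U}\Psi(\vartheta x),\qquad F_*=\inf_{\vartheta\ge0}F(\vartheta)\le\log K.$$
The next lemma adds cells that force an unconstrained weight to be close to a multiple of the identity matrix $\mathrm I$.

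**Lemma B.1.** Let $S\ge\max\{1,\max_{x\in U}\|x\|_1\}$ be an integer. One can construct an instance of (1) such that
$$|\mathcal R(\mathrm I)-(1-1/K)F(1)|\le2,\qquad F_*-2\le\mathcal R^\star\le F(1)+2 .$$
The construction time and $L$ are polynomial in $S$ and the bit length of $(\widehat x,A)$.

**Proof.** Put $M=2K^5S$. The main cell has uncertainty set $U$, probability $1-1/K$ and nominal parameter $-M\mathbf 1$. Add cells $i=0,\dots,p$, each with probability $K^{-2}$ and a singleton uncertainty set, where
$$\widehat x_0=\widehat\theta_0=M\mathbf 1,\qquad \widehat x_i=\widehat\theta_i=-Me_i\quad(i\ge1).$$
At $w=\mathrm I$, the loss of each added cell is an entropy, so these cells contribute at most $(\log K)/K\le1$ in total. The loss of the main cell is within $Se^{-M}\le1$ of $F(1)$. This proves the first claim and the upper bound on $\mathcal R^\star$.

For the lower bound, it suffices to consider $w$ with $\mathcal R(w)\le\mathcal R(0)=\log K$. In cell $i$, every label $l\ne i$ has probability at least $1/K$. Hence
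$$\langle T(k)-T(l),w^\top\widehat x_i\rangle\le\ell_\lambda(\widehat x_i,l,w)\le K^4\qquad\forall k,\ \forall l\ne i.$$
Put $\zeta=K^4/M$. The cells $i\ge1$ give $|w_{ik}|\le\zeta$ for $k\ne i$, and $w_{ii}\ge-\zeta$. Cell $0$ shows that any two column sums of $w$ differ by at most $\zeta$.

With $\vartheta=\max\{w_{11},0\}$, every entry of $w-\vartheta\mathrm I$ therefore has absolute value at most $2p\zeta\le1/S$. Thus $\|w^\top x-\vartheta x\|_\infty\le1$ on $U$, and $\max_U\Psi(w^\top x)\ge F_*-1$.

Label $0$ has probability at least $1-1/K$ in the main cell, and all losses are nonnegative. Using $F_*\le\log K$, we conclude that
$$\mathcal R(w)\ge(1-2/K)(F_*-1)\ge F_*-2.\qquad∎$$

**Proof of Theorem 4.1, parts 1 and 2.** We use a standard consequence of the sparsification lemma [14] and Dinur's nearly linear PCP theorem [10]. There is a constant $\epsilon_0>0$ such that, under ETH, for no $\chi>0$ can one distinguish in time $2^{O(m^{1-\chi})}$ between the following 3-CNF formulas with $m$ clauses:

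- *Yes instances*, which are satisfiable.
- *No instances*, in which every assignment violates at least $\epsilon_0m$ clauses.

Our reduction has subexponential size, like those used for hypercontractive norms in [2]. All asymptotics below are for $m\to\infty$.

*Step 1: a subspace.* Introduce a real unknown $z_j$ for each Boolean variable, and one further unknown $z_0$. Represent literals by $\pm z_j$. For each clause with literals $l_1,l_2,l_3$, introduce two new unknowns $g,g'$ and impose
$$l_1+l_2+l_3+g+g'=z_0 .$$
List the six numbers $(l_1,l_2,l_3,g,g',z_0)$ for all clauses. Pad the list with free coordinates until its length $d=\Theta(m)$ is a perfect square. The resulting vectors $y$ form a rational subspace $E\subseteq\mathbb R^d$.

In a Yes instance, $E$ contains a vector in $\{\pm1\}^d$. To see this, take $z_0=1$ and note that $l_1+l_2+l_3\in\{-1,1,3\}$ for a satisfied clause.

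In a No instance, every $y\in E$ has at least $\epsilon_0m$ coordinates with $|y_i^2-1|\ge1/2$. Indeed, after a sign change we may assume $z_0\ge0$. Declare variable $j$ true when $z_j>0$. A violated clause has $l_1,l_2,l_3\le0$. If all six of its squares lay in $(1/2,3/2)$, we would get
$$\sqrt8<z_0-l_1-l_2-l_3=g+g'<\sqrt6,$$
which is false.

*Step 2: a gap.* Fix a rational $a\in(0,1/4)$, and put $t=1/\lceil d^a\rceil$ and $\Gamma=\epsilon_0mt^4/64$. Then $\Gamma=\Theta(d^{1-4a})\to\infty$.

The function $u\mapsto\log\cosh\sqrt u=u/2-u^2/12+\cdots$ is increasing and concave on $[0,\infty)$. For large $d$, its second derivative is at most $-1/8$ on $[0,2t^2]$. It therefore lies at least $t^4/64$ below its tangent at $t^2$ whenever $|u-t^2|\ge t^2/2$. Summing over coordinates shows that, in a No instance,
$$\sum_i\log\cosh(ty_i)\le d\log\cosh t-\Gamma\qquad\forall y\in E\text{ with }\|y\|_2^2\le d.\tag{14}$$

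*Step 3: the classes.* Let $k=\lceil2e^2td\rceil$. Let $\mathbb F$ be a field of characteristic two with $d\le|\mathbb F|<2d$. Evaluate each polynomial of degree less than $k$ at $d$ fixed distinct points, and turn one bit of each value into a sign. This standard construction gives a multiset $\Sigma\subset\{\pm1\}^d$ whose coordinates are $k$-wise independent uniform signs. Its size $p=|\mathbb F|^k$ satisfies $\log p=\Theta(d^{1-a}\log d)$.

Let $0\le\vartheta\le2$ and $\|y\|_2^2\le d$. Then $|\vartheta t\langle\sigma,y\rangle|\le2td$ for every sign vector $\sigma$. On this range, the degree-$k$ Taylor polynomial of the exponential has error at most
$$e^{2td}\Big(\frac{2etd}{k+1}\Big)^{k+1}\le e^{-12td}.$$
Evaluated at $\vartheta t\langle\sigma,y\rangle$, this polynomial has the same mean over $\Sigma$ as over $\{\pm1\}^d$. The mean of the exponential over $\{\pm1\}^d$ is $\prod_i\cosh(\vartheta ty_i)\ge1$. Hence, uniformly in $\vartheta$ and $y$,
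$$\log\sum_{\sigma\in\Sigma}e^{\vartheta t\langle\sigma,y\rangle}=\log p+\sum_i\log\cosh(\vartheta ty_i)+o(1).\tag{15}$$

For an integer $b$ chosen below, let
$$U=\big\{(t\langle\sigma,y\rangle-b)_{\sigma\in\Sigma}:\ y\in E,\ \|y\|_2^2\le d\big\}.$$
This is a rational affine image of $\mathsf B_2$, since $\sqrt d$ and the orthogonal projector onto $E$ are rational. Apply Lemma B.1. In both uses below, $|b|\le\operatorname{poly}(d)$, so $L$ and the construction time are $\exp(O(d^{1-a}\log d))$. Write $Q=\log p+d\log\cosh t$.

*Part 1.* Choose $b$ within $1$ of $Q-\Gamma$. By (14) and (15), $F(1)\ge\Gamma-2$ in a Yes instance and $F(1)=O(1)$ in a No instance. By Lemma B.1, a constant-factor approximation of $\mathcal R(\mathrm I)$ distinguishes the two cases. A polynomial-time algorithm for it would contradict ETH.

*Part 2.* Choose $b$ within $1$ of $dt\tanh t$. Then $Q-b-\Gamma\to\infty$. In a No instance, (14) and (15) give $F(1)\le Q-b-\Gamma+1$. Hence
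$$\mathcal R^\star\le Q-b-\Gamma+3.$$

In a Yes instance, fix a sign vector $y\in E$. The function
$$\phi(\vartheta)=\log\sum_{\sigma\in\Sigma}e^{\vartheta(t\langle\sigma,y\rangle-b)}$$
is convex and at most $F(\vartheta)$. By (15), on $[0,2]$ it is within $3$ of
$$\phi_0(\vartheta)=\log p+d\log\cosh(\vartheta t)-\vartheta\,dt\tanh t .$$
The function $\phi_0$ is minimized at $1$, and $\phi_0(2)-\phi_0(1)\sim dt^2/2\to\infty$. Thus $\phi(2)>\phi(1)$, and by convexity the minimum of $\phi$ over $[0,\infty)$ is attained in $[0,2]$. It follows that $F_*\ge\phi_0(1)-3\ge Q-b-4$, and so
$$\mathcal R^\star\ge Q-b-6.$$

Since $\mathcal R^\star\le\log K$, any accuracy $\delta\le\Gamma/(2\log K)$ distinguishes the two cases. We may take $\delta=\Theta(d^{-3a}/\log d)$. Up to logarithmic factors, the logarithm of the assumed running time is then
$$O\big(d^{3a\nu'}+d^{1-a(1-3\nu)}\big).$$
For $a<\min\{1/4,1/(3\nu')\}$ both exponents are less than $1$, which contradicts ETH. ∎

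**Proof of Theorem 4.1, part 3.** Take a graph with $p$ vertices and independence number $\iota$. Orient its edges, and let $a_k$ be the signed incidence vector of vertex $k$. Let $U$ be the image of $\mathsf B_\infty$ under
$$x_k(\xi)=p\,(\langle a_k,\xi\rangle-\deg k),\qquad k=1,\dots,p .$$
At a vertex $\xi$ of the cube, each $x_k$ is either $0$ or at most $-2p$. The indices with $x_k=0$ form an independent set, and every independent set is contained in one of this form.

A convex function attains its maximum over the cube at a vertex. Hence $F_*\ge\log(1+\iota)$ and $F(1)\le\log(2+\iota)$. Lemma B.1 with $S=2p^3$ gives an instance of polynomial size with $|\mathcal R^\star-\log\iota|\le4$.

Since $\mathcal R^\star\le\log K$, an approximation within a constant factor $\kappa$ locates $\mathcal R^\star$ in an interval of length at most $(1-1/\kappa)\log K$. It therefore estimates $\iota$ within a factor $O(p^{1-1/\kappa})$. Zuckerman [23] proved that estimating $\iota$ within a factor $p^{1-\chi}$ is NP-hard for every $\chi>0$. ∎
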